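# Exact limits for empirical measures and classification with incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Part of a random vector is missing at random, and the probability of observing it lies in a known class $\mathcal P$ of functions uniformly bounded away from zero. For every such class, a single shattering ratio $\Gamma\ge1$ determines what can be guaranteed uniformly over all distributions. The minimax uniform error for the distribution function converges to $(\Gamma-1)/(2\Gamma+2)$. In classification, the best asymptotic factor in front of the error of the best linear classifier is $(1+\Gamma)/2$. It becomes $(1+\Gamma/\sqrt{\rho_0\rho_1})/2$ if the label $w$ may lower the observation probability by a further factor as small as $\rho_w$. These constants hold for all Vapnik-Chervonenkis classes satisfying a nondegeneracy condition. A rule that returns a linear classifier, such as weighted empirical risk minimization, cannot guarantee a factor below $\Gamma/\min(\rho_0,\rho_1)$ with high probability.

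**AMS subject classifications:** Primary 62H30, 62C20; secondary 62D10, 62G30.

**Keywords and phrases:** Missing at random, Vapnik-Chervonenkis, lower bounds, distribution function, classification, approximation factor.

## 1. Introduction

Let $\mathbf X=(\mathbf Y,\mathbf Z)$ take values in $\mathbb R^d\times\mathbb R^{d'}$. The vector $\mathbf Y$ is always recorded, while $\mathbf Z$ is recorded only when an indicator $\delta$ equals one. Suppose that $\mathbf Z$ is missing at random (MAR),

$$P\{\delta=1\mid \mathbf Y,\mathbf Z\}=p(\mathbf Y),\tag{1}$$

and that $p$ belongs to a known nonempty class $\mathcal P$ of measurable functions from $\mathbb R^d$ to $[p_{\min},1]$, where $p_{\min}>0$. From $n$ independent observations $\mathcal D_n$ we wish to estimate $\mu(A)=P\{\mathbf X\in A\}$, uniformly over a class $\mathcal A$ with shatter coefficients $S(\mathcal A,n)$. Each $p\in\mathcal P$ gives an empirical measure

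$$\mu_{n,p}(A)=\frac1n\sum_{i=1}^n\frac{\delta_i}{p(\mathbf Y_i)}I\{\mathbf X_i\in A\}.$$

Chenouri, Mojirsheibani and Montazeri (2009) insert the least-squares estimator $\breve p$. With $\mathcal N_1$ denoting the empirical $L_1$ covering number, their Theorem 5 can be condensed as follows.

**Theorem 1 (Chenouri et al. (2009)).** *There are $c_1,c_2,c_3>0$, depending only on $p_{\min}$, such that for $0<\epsilon\le1$,*

$$P\Big\{\sup_{A\in\mathcal A}|\mu_{n,\breve p}(A)-\mu(A)|>\epsilon\Big\}\le 8S(\mathcal A,n)e^{-c_1n\epsilon^2}+16\,E\big[\mathcal N_1(c_2\epsilon^2,\mathcal P,(\mathbf Y_i)_{i=1}^n)\big]e^{-c_3n\epsilon^4}.$$

They deduce that weighted empirical risk minimization (ERM) approaches the smallest error $L^*$ in a class of classifiers. They also remark that the mechanism may be allowed to depend on the label, and warn that their bound fails when $p\notin\mathcal P$.

The natural response to this warning is to enlarge $\mathcal P$. But even a small uniform neighborhood of a parametric model has covering numbers exponential in $n$, and Theorem 1 then says nothing for small $\epsilon$. We ask how much of its conclusion, and of its application to classification, can be retained by any method, for an arbitrary $\mathcal P$. The answer is an exact constant in each problem. In classification the constant can be out of reach of ERM, whatever weights are used, by an arbitrarily large ratio.

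Robins and Ritov (1997) showed that uniformly consistent estimation is impossible when $p$ is unrestricted, and our lower bounds use their device of hiding the mechanism in many small cells. For that particular class, our estimation constant is half the largest width of the intervals of Aronow and Lee (2013) for a binary outcome. Work on learnable models concerns rates of convergence; see Wang and Shah (2020) and Gu et al. (2026) for estimation, and Sell et al. (2024) for classification. For complete data, Aiyer et al. (2026) and Alon et al. (2026) relate uniform convergence of real-valued functions to the exact scale of shattering.

The closest work in method is Blanc (2026), who, following Cesa-Bianchi et al. (1999), found the optimal error under malicious and nasty noise by means of randomized classifiers. As there, we express the desired guarantee through a linear loss and predict by a function of a weighted vote. Our constants arise from unknown selection probabilities, and they are attained by ordinary classifiers even when the distribution has large atoms. A gap between rules that stay in a class and rules that leave it is also known in density estimation (Bousquet et al. (2019)). We know of no earlier determination of the classification constant, even for unrestricted $p$, or of the estimation constant for general $\mathcal P$.

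**Remark 1.** *As in Chenouri et al. (2009), suprema over the classes involved are assumed measurable. In the upper bounds we assume likewise that the finite families attached to a sample are chosen measurably. The lower bounds need neither convention.*

Section 2 describes the procedures and states the results. The proofs are in Section 3.

## 2. Main results

Call a pair $(a,b)$, with $p_{\min}\le a\le b\le1$, *free* if the following holds. For every $N\ge1$ and $\eta>0$ there are distinct points $\mathbf y_1,\dots,\mathbf y_N$ such that, for every $s\in\{a,b\}^N$, some $p\in\mathcal P$ satisfies $\max_j|p(\mathbf y_j)-s_j|\le\eta$.

The free pairs form a closed set. It is nonempty, because $(a,a)$ is free whenever some $p\in\mathcal P$ tends to $a$ along a sequence of distinct points. We may therefore define the *shattering ratio*

$$\Gamma=\Gamma(\mathcal P)=\max\{b/a:\ (a,b)\text{ is free}\}\in[1,1/p_{\min}].$$

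For example, $\Gamma=1$ for every VC-subgraph class.

For $\gamma\ge1$, let $V_\gamma(\mathbf y_1,\dots,\mathbf y_n)$ be a smallest subset of $[p_{\min},1]^n$ that contains, for each $p\in\mathcal P$, a vector $v$ with

$$v_i/\gamma\le p(\mathbf y_i)\le v_i,\qquad i=1,\dots,n.\tag{2}$$

Let $N_\gamma(n)$ be the supremum of its cardinality over $\mathbf y_1,\dots,\mathbf y_n$. Lemma 1 below shows that

$$\log N_\gamma(n)=O(\log^2n)\ \text{ if }\gamma>\Gamma,\qquad N_\gamma(n)\ge2^n\ \text{ if }\gamma<\Gamma.\tag{3}$$

In both procedures below, $\gamma\ge1$ is any number with $N_\gamma(n)<\infty$.

### 2.1. The limiting uniform deviation

Let $\mathcal M(\mathcal P)$ be the set of all distributions of $(\mathbf X,\delta)$ that satisfy (1) with $p\in\mathcal P$, and put

$$\Delta(\gamma)=\frac{\gamma-1}{2(\gamma+1)}.$$

For $s>0$ define $\varphi(s)=\varphi'(s)=0$ if $s\gamma\le1$. Otherwise define $\varphi(s)=1$ and $\varphi'(s)=-1$ if $s\ge\gamma$, and

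$$\varphi(s)=\frac{s\gamma-1}{s\gamma-s/\gamma},\qquad \varphi'(s)=-\frac s\gamma\,\varphi(s)\qquad\text{if }s<\gamma.$$

The prime is only a label: $r\mapsto\varphi(s)r+\varphi'(s)$ is the chord of $(r-1)_+$ over $[s/\gamma,s\gamma]$. Let $\Phi\subset[-1,1]^n$ consist of the vectors $(\varphi(v_i'/v_i))_{i\le n}$ and $(\varphi'(v'_i/v_i))_{i\le n}$, for $v,v'\in V_\gamma(\mathbf Y_1,\dots,\mathbf Y_n)$. We measure the lack of fit of $p$ by

$$D(p)=\max_{f\in\Phi}\Big|\frac1n\sum_{i=1}^n\Big(\frac{\delta_i}{p(\mathbf Y_i)}-1\Big)f_i\Big|.$$

Our estimator, which need not be additive in $A$, is

$$\widehat\mu_n(A)=\frac12\Big[\sup_{p\in\mathcal P}\{\mu_{n,p}(A)-D(p)\}+\inf_{p\in\mathcal P}\{\mu_{n,p}(A)+D(p)\}\Big],\tag{4}$$

truncated to $[0,1]$. The lower bound requires that the sets really involve $\mathbf Z$.

**C1.** There are $\mathbf z_0,\mathbf z_1$ such that, for every finite $F\subset\mathbb R^d$, some $A\in\mathcal A$ contains $F\times\{\mathbf z_1\}$ and is disjoint from $F\times\{\mathbf z_0\}$.

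This holds for the classes that define the distribution functions of $\mathbf X$ and of $\mathbf Z$.

**Theorem 2.** *(i) For every distribution in $\mathcal M(\mathcal P)$, every $\epsilon>0$ and every $n\ge1$,*

$$P\Big\{\sup_{A\in\mathcal A}|\widehat\mu_n(A)-\mu(A)|>\Delta(\gamma)+\epsilon\Big\}\le\big(8S(\mathcal A,n)+4N_\gamma(n)^2\big)e^{-p_{\min}^2n\epsilon^2/128}.$$

*(ii) Under C1, the minimax risk over all estimators satisfies, for every $n$,*

$$\mathcal R_n:=\inf_{\widetilde\mu_n}\ \sup_{\mathcal M(\mathcal P)}E\sup_{A\in\mathcal A}|\widetilde\mu_n(A)-\mu(A)|\ \ge\ \Delta(\Gamma).$$

*If $\mathcal A$ also has finite VC dimension, then $\mathcal R_n\to\Delta(\Gamma)$.*

In particular, the distribution function has an estimator that is consistent uniformly over $\mathcal M(\mathcal P)$ if and only if $\Gamma=1$.

### 2.2. The best factor in classification

Now each observation also carries a label $W\in\{0,1\}$, which is never missing. Fix known constants $\rho_0,\rho_1\in(0,1]$. Let $\mathcal M=\mathcal M(\mathcal P,\rho_0,\rho_1)$ be the set of all distributions for which

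$$P\{\delta=1\mid\mathbf X,W\}=\pi(\mathbf Y,W),\qquad \rho_w\,p(\mathbf y)\le\pi(\mathbf y,w)\le p(\mathbf y)\tag{5}$$

for some $p\in\mathcal P$ and all $(\mathbf y,w)$. The case $\rho_0=\rho_1=1$ is the setting of Theorem 6 of Chenouri et al. (2009). Other values allow the dependence on the label considered in their Remark 2. Put $\pi_{\min}=p_{\min}\min(\rho_0,\rho_1)$.

As in their paper, the new observation to be classified is complete. A *randomized classifier* is a function $g$ with values in $[0,1]$, the probability of predicting 1. Its error is $L(g)=E|g(\mathbf X)-W|$, evaluated with $g$ held fixed. An *ordinary classifier* has values in $\{0,1\}$. A *rule* produces a classifier from the data and, possibly, from independent random numbers.

Let $\mathbf\Psi$ be a class of ordinary classifiers with shatter coefficients $S(\mathbf\Psi,n)$, and let $L^*=\inf_{\Psi\in\mathbf\Psi}L(\Psi)$. We say that $c\ge0$ is *attainable* if there are rules producing ordinary classifiers $\widehat\Psi_n$ such that

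$$\sup_{\mathcal M}P\{L(\widehat\Psi_n)>cL^*+\epsilon\}\to0\qquad\text{for every }\epsilon>0.$$

The *best factor* is the infimum of the attainable $c$. Write

$$\gamma_w=\frac{\gamma}{\rho_w},\qquad G=\sqrt{\gamma_0\gamma_1},\qquad c(\gamma)=\frac{1+G}2,\qquad B=\frac G{\pi_{\min}},\qquad M=S(\mathbf\Psi,n)N_\gamma(n).$$

We first describe a sequential procedure. It is given a list $\mathbf x_1,\dots,\mathbf x_k$, with $k\le n$, and predicts each label $w_j$ after seeing $w_1,\dots,w_{j-1}$. An *expert* is a pair $(h,v)$, where $h=(\Psi(\mathbf x_j))_{j\le k}$ for some $\Psi\in\mathbf\Psi$ and $v\in V_\gamma(\mathbf y_1,\dots,\mathbf y_k)$. There are at most $M$ experts. Against the prediction $\widehat w_j\in[0,1]$, an expert scores

$$s_j(h,v)=\begin{cases}\gamma_{w_j}|\widehat w_j-w_j|/v_j&\text{if }h_j=w_j,\\ \big(|\widehat w_j-w_j|-c(\gamma)\big)/v_j&\text{if }h_j\ne w_j.\end{cases}$$

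With $\tau=B^{-1}\sqrt{2\log M/k}$ and $\omega_j(h,v)=\exp\{\tau\sum_{i<j}s_i(h,v)\}$, the prediction is

$$\widehat w_j=\min\Big\{1,\frac{c(\gamma)\,q_j}{q_j+\gamma_0(1-q_j)}\Big\},\qquad\text{where}\quad q_j=\frac{\sum_{h,v}\omega_j(h,v)\,h_j/v_j}{\sum_{h,v}\omega_j(h,v)/v_j}.\tag{6}$$

To define $g_t(\mathbf x)$, add $\mathbf x$ to the complete cases among the first $t$ observations, and average the prediction made for the added item over all orderings of this list. Finally put $\widehat g_n=n^{-1}\sum_{t=0}^{n-1}g_t$. This rule never estimates the mechanism.

**Theorem 3.** *For every distribution in $\mathcal M$, every $\epsilon>0$ and every $n\ge1$,*

$$P\{L(\widehat g_n)>c(\gamma)L^*+\epsilon\}\le2\,S(\mathbf\Psi,n)\,N_\gamma(n)\,e^{-n\epsilon^2/(16B^2)}.$$

The MAR assumption allows the randomization at prediction time to be removed.

**Theorem 4.** *Let $g$ be a fixed randomized classifier, and let $n\ge2$ and $0<\alpha<1$. There is a rule producing an ordinary classifier $\widehat\Psi_n$ such that, for every distribution in $\mathcal M$,*

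$$P\Big\{L(\widehat\Psi_n)>L(g)+\frac{C\log(n/\alpha)}{\pi_{\min}\sqrt n}\Big\}\le\alpha,$$

*where $C$ is an absolute constant.*

The matching lower bound needs only two classifiers.

**C2.** There are $\Psi_0,\Psi_1\in\mathbf\Psi$ and points $\mathbf z_0,\mathbf z_1,\mathbf z_*$ such that $\Psi_\sigma(\mathbf y,\mathbf z_w)=w$ and $\Psi_\sigma(\mathbf y,\mathbf z_*)=\sigma$ for all $\mathbf y$ and all $\sigma,w\in\{0,1\}$.

Two thresholds on one coordinate of $\mathbf Z$ suffice. Hence C2 holds for the linear classifiers $I\{a_0+\mathbf a^T\mathbf x>0\}$.

**Theorem 5.** *(i) Suppose that C2 holds and $0\le c<c(\Gamma)$. There is an $\epsilon>0$ such that, for every $n$ and every rule producing a randomized or ordinary classifier $\widetilde g_n$,*

$$\sup_{\mathcal M}P\{L(\widetilde g_n)>cL^*+\epsilon\}\ge\frac12.\tag{7}$$

*(ii) Let $\mathbf\Psi$ be the class of linear classifiers, and let $0\le c<\Gamma/\min(\rho_0,\rho_1)$. There is an $\epsilon>0$ such that (7) holds for every $n$ and every rule with values in $\mathbf\Psi$.*

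Together these results give the exact constants.

**Theorem 6.** *(i) If $\mathbf\Psi$ has finite VC dimension and satisfies C2, the best factor is*

$$\frac12\Big(1+\frac{\Gamma(\mathcal P)}{\sqrt{\rho_0\rho_1}}\Big).$$

*(ii) If $\rho_0=\rho_1=1$ and $\mathbf\Psi$ is the class of linear classifiers, then for every $\ell>0$,*

$$\lim_{n\to\infty}\ \inf_{\widetilde g_n}\ \sup_{\mathcal M:\ L^*\le\ell}E\,L(\widetilde g_n)=\min\Big\{\frac12,\ \frac{1+\Gamma}2\,\ell\Big\}.$$

**Remark 2.** *The least favorable distributions depend on $n$, so the lower bounds do not conflict with consistency for each fixed distribution. We do not claim that the remainder terms are optimal, or that the procedures are computationally efficient.*

### 2.3. Some applications

Throughout this subsection $\mathbf\Psi$ is the class of linear classifiers. In the first three examples $\rho_0=\rho_1=1$.

*No model.* If $\mathcal P$ contains all measurable functions into $[p_{\min},1]$, then $\Gamma=1/p_{\min}$ and $N_\Gamma(n)=1$. Theorems 2 and 3 apply with $\gamma=\Gamma$, and the best factor is $(1+p_{\min})/(2p_{\min})$. When $d\ge2$, assuming that $p$ is nondecreasing in each coordinate changes neither constant, because such a function can take arbitrary values on an antichain.

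*An approximately correct model.* Let $\Gamma(\mathcal P_0)=1$, and let $\mathcal P$ consist of all $p$ with $\lambda p_0\le p\le p_0$ for some $p_0\in\mathcal P_0$, where $0<\lambda<1$. A family satisfying (2) for $\mathcal P_0$ with ratio $\gamma$ does so for $\mathcal P$ with ratio $\gamma/\lambda$. Hence $\Gamma(\mathcal P)\le1/\lambda$, by (3). Equality holds, since $(\lambda a,a)$ is free whenever some $p_0$ tends to $a$ along distinct points. The exact price of this misspecification is a uniform error of $(1-\lambda)/(2+2\lambda)$ for the distribution function, and a factor $(1+\lambda)/(2\lambda)$ in classification.

*An unknown period.* Let $p(\mathbf y)=\theta(1+\lambda\cos\omega y_1)$, where $\theta>0$ and $\lambda\in(0,1)$ are known, $\theta(1+\lambda)\le1$, and $\omega\in\mathbb R$ is unknown. Kronecker's theorem, applied to rationally independent values of $y_1$, gives $\Gamma=(1+\lambda)/(1-\lambda)$. The two constants are $\lambda/2$ and $1/(1-\lambda)$.

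*One class fully observed.* Suppose that $\mathbf Z$ is recorded for all cases ($W=1$), and for controls with an unknown probability, depending on $\mathbf Y$, of at least $\rho$. Here $\mathcal P=\{1\}$, $\rho_1=1$ and $\rho_0=\rho$. ERM on the complete cases attains the factor $1/\rho$, by the VC inequality and

$$\rho L(\Psi)\le E[\delta I\{\Psi(\mathbf X)\ne W\}]\le L(\Psi).$$

By Theorem 5(ii), no rule that returns a linear classifier does better. Yet the best factor is $(1+\rho^{-1/2})/2$. For $\rho=0.01$ the two factors are $100$ and $5.5$.

## 3. Proofs

We begin with two lemmas. The first is a multiplicative form of the covering bound at the optimal scale of Aiyer et al. (2026). We derive it from the following theorem of Alon et al. (2021).

Let $H\subset\{0,1,*\}^n$, and suppose that there is no set of $m$ coordinates on which $H$ realizes all $2^m$ binary patterns. Then there is a set of at most $\exp\{Cm\log^2(n+1)\}$ binary words such that every word of $H$ agrees with one of them outside its stars. Here $C$ is an absolute constant.

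**Lemma 1.** *Both statements in (3) hold.*

*Proof.* If $\gamma<\Gamma$, take a free pair and an $\eta>0$ with $b-\eta>\gamma(a+\eta)$. No two of the $2^n$ functions in the definition of a free pair satisfy (2) with the same $v$.

Let $\gamma>\Gamma$. The compact set $K=\{(a,b)\in[p_{\min},1]^2:b\ge\gamma a\}$ contains no free pair. So for each of its points there are $m$ and $\eta<(b-a)/2$ for which the defining property fails with $N=m$. Cover $K$ by finitely many of the corresponding squares, with centers $(a_r,b_r)$, half-sides $\eta_r$ and integers $m_r$.

Fix $\mathbf y_1,\dots,\mathbf y_n$. For each $r$, assign to $p$ the word whose $i$th letter is $0$ if $|p(\mathbf y_i)-a_r|\le\eta_r$, is $1$ if $|p(\mathbf y_i)-b_r|\le\eta_r$, and is $*$ otherwise. Equal points receive equal letters, so these words realize all binary patterns on no set of $m_r$ coordinates. Replace each word by a binary word supplied by the theorem above, and group the members of $\mathcal P$ according to their lists of binary words. There are at most $\exp\{C\sum_rm_r\log^2(n+1)\}$ groups.

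If $p'(\mathbf y_i)\ge\gamma p(\mathbf y_i)$, then $(p(\mathbf y_i),p'(\mathbf y_i))$ lies in one of the squares, and so $p$ and $p'$ are in different groups. Hence the coordinatewise supremum $v$ over a group satisfies (2) for all its members. □

For the lower bounds, fix a free pair with $b/a=\Gamma$. For each $N$, take points $\mathbf y_1,\dots,\mathbf y_N$ as in the definition, with $\eta=1/N$, and let $\nu_N$ be the uniform distribution on them.

A *design* is a finitely supported distribution $Q$ of $(\mathbf Z,W)$ whose atoms are marked *low* or *high*. An atom $(\mathbf z,w)$ is given the observation probability $\rho_wa$ if it is low, and $b$ if it is high. An *ideal sample* $\mathcal D_n'$ is the observed part of $n$ independent draws from $\nu_N\times Q$ with these observation probabilities.

Call two designs *equivalent* if they give $W$ the same distribution and give each $(\mathbf z,w)$ the same probability of occurring with $\delta=1$. Their ideal samples then have the same distribution. An ideal sample need not satisfy MAR, but it can be imitated within $\mathcal M$.

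**Lemma 2.** *For every design $Q$ and all $n,N$, one can construct jointly a random distribution $P_T\in\mathcal M$, a sample $\mathcal D_n$ from $P_T$, and an ideal sample $\mathcal D'_n$, such that*

*(a) $P\{\mathcal D_n\ne\mathcal D_n'\}\le(n^2+n)/N$;*

*(b) for every $[0,1]$-valued function $f(\mathbf y,\mathbf z,w)$ determined by $\mathcal D_n'$ and independent random numbers,*

$$E\Big|\int f\,dP_T-\int f\,d(\nu_N\times Q)\Big|\le\frac nN+\frac1{\sqrt N}.$$

*Proof.* For a list $T=(T_1,\dots,T_N)$ of atoms, let $P_T$ make $\mathbf Y$ have distribution $\nu_N$, with $(\mathbf Z,W)=T_j$ when $\mathbf Y=\mathbf y_j$. Choose $p_T\in\mathcal P$ with $p_T(\mathbf y_j)$ within $1/N$ of $a$ if $T_j$ is low, and within $1/N$ of $b$ if it is high. Put $\pi(\mathbf y_j,w)=\rho_wp_T(\mathbf y_j)$ if $T_j$ is low, and $\pi=p_T$ everywhere else. Then $P_T\in\mathcal M$.

Draw independently $T_1',\dots,T'_N$ and $T_1^*,\dots,T_n^*$ from $Q$, and uniform indices $J_1,\dots,J_n\in\{1,\dots,N\}$. Set $T_j=T_i^*$ for the first $i$ with $J_i=j$, and $T_j=T'_j$ if there is no such $i$. Given the indices, $T$ has distribution $Q^N$, so it is independent of them.

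Build $\mathcal D_n$ from the $(\mathbf y_{J_i},T_{J_i})$ and $\mathcal D'_n$ from the $(\mathbf y_{J_i},T_i^*)$, using the same uniform variables to generate the indicators. An index repeats with probability at most $n^2/N$. If none does, the observation probabilities differ by at most $1/N$ for each $i$. This proves (a).

We have $\int f\,dP_T=N^{-1}\sum_jf(\mathbf y_j,T_j)$, and replacing $T$ by $T'$ changes this by at most $n/N$. Since $T'$ is independent of $f$, the new average has conditional mean $\int f\,d(\nu_N\times Q)$ and conditional variance at most $1/N$. This proves (b). □

### Proof of Theorem 2

(i) Let $p,p'\in\mathcal P$ satisfy (2) with $v,v'$ at $\mathbf Y_1,\dots,\mathbf Y_n$, and put $s_i=v_i'/v_i$. The ratio $p'(\mathbf Y_i)/p(\mathbf Y_i)$ lies in $[s_i/\gamma,s_i\gamma]$, where the convex function $(r-1)_+$ lies below its chord. Dividing by $p'(\mathbf Y_i)$ gives

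$$\Big(\frac1{p(\mathbf Y_i)}-\frac1{p'(\mathbf Y_i)}\Big)_+\le\frac{\varphi(s_i)}{p(\mathbf Y_i)}+\frac{\varphi'(s_i)}{p'(\mathbf Y_i)}.$$

The sum $\varphi(s)+\varphi'(s)$ vanishes unless $1/\gamma<s<\gamma$. In that case it equals

$$\frac{\gamma+1/\gamma-s-1/s}{\gamma-1/\gamma}\le\frac{\gamma+1/\gamma-2}{\gamma-1/\gamma}=2\Delta(\gamma).$$

Multiplying the chord inequality by $\delta_i$ and averaging, we obtain for every $A$

$$\mu_{n,p}(A)-\mu_{n,p'}(A)\le2\Delta(\gamma)+D(p)+D(p').\tag{8}$$

Now let $p$ be the true mechanism. By (8), the supremum in (4), minus $\mu_{n,p}(A)$, lies in $[-D(p),D(p)+2\Delta(\gamma)]$. The infimum, minus $\mu_{n,p}(A)$, lies in $[-D(p)-2\Delta(\gamma),D(p)]$. Truncation cannot increase the error, so

$$|\widehat\mu_n(A)-\mu(A)|\le\Delta(\gamma)+D(p)+|\mu_{n,p}(A)-\mu(A)|.$$

Given the $\mathbf Y_i$, the set $\Phi$ is fixed and has at most $2N_\gamma(n)^2$ members. Hoeffding's inequality yields

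$$P\{D(p)>\epsilon/2\}\le4N_\gamma(n)^2e^{-p_{\min}^2n\epsilon^2/2}.$$

For the known mechanism one has

$$P\Big\{\sup_A|\mu_{n,p}(A)-\mu(A)|>u\Big\}\le8S(\mathcal A,n)e^{-p_{\min}^2nu^2/32}.$$

This is Theorem 3 of Chenouri et al. (2009), with the constant $1/32$ that their application of Hoeffding's inequality gives in place of the printed $1/2$. Taking $u=\epsilon/2$ proves (i).

(ii) We may assume that the estimator has values in $[0,1]$. Use Lemma 2 with a constant label and $\rho_0=\rho_1=1$. For $\sigma\in\{0,1\}$, let $Q_\sigma$ have a low atom of mass $\Gamma/(1+\Gamma)$ at $\mathbf z_\sigma$ and a high atom of mass $1/(1+\Gamma)$ at $\mathbf z_{1-\sigma}$. The two designs are equivalent because $a\Gamma=b$.

Take $A$ from C1 with $F=\{\mathbf y_1,\dots,\mathbf y_N\}$. The two numbers $(\nu_N\times Q_\sigma)(A)$ differ by $2\Delta(\Gamma)$. The estimate computed from the ideal sample therefore has mean distance at least $\Delta(\Gamma)$ from one of them. By Lemma 2,

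$$\mathcal R_n\ge\Delta(\Gamma)-(n^2+2n)/N-N^{-1/2}.$$

Let $N\to\infty$. Finally, if $\mathcal A$ has finite VC dimension, part (i) and (3) give $\limsup_n\mathcal R_n\le\Delta(\gamma)$ for every $\gamma>\Gamma$. □

### Proof of Theorem 3

Write $c=c(\gamma)$, so that $1\le c\le G$. We first show that, for $0\le q\le1$,

$$\frac q{q+\gamma_0(1-q)}+\frac{1-q}{1-q+\gamma_1q}\ge\frac1c.\tag{9}$$

The left side equals 1 at the endpoints. Otherwise put $r=\gamma_0(1-q)/q$ and $r'=\gamma_1q/(1-q)$. Then $rr'=G^2\ge1$ and $r+r'\ge2G$, so the left side is

$$\frac1{1+r}+\frac1{1+r'}=1-\frac{G^2-1}{1+r+r'+G^2}\ge1-\frac{G^2-1}{(1+G)^2}=\frac1c.$$

At step $j$ of the sequential procedure, $\sum_{h,v}\omega_j(h,v)s_j(h,v)$ is a positive multiple of

$$\begin{cases}\widehat w_j\,\big(q_j+\gamma_0(1-q_j)\big)-cq_j&\text{if }w_j=0,\\ (1-\widehat w_j)(1-q_j+\gamma_1q_j)-c(1-q_j)&\text{if }w_j=1.\end{cases}$$

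The first expression is nonpositive by (6), and the second by (6) and (9).

We now use the standard analysis of exponential weights (Cesa-Bianchi and Lugosi (2006), Chapter 2). The scores lie in $[-B,B]$ and have a nonpositive weighted mean. By Hoeffding's lemma, each step multiplies the total weight by at most $e^{\tau^2B^2/2}$. Every expert therefore satisfies

$$\sum_{j=1}^ks_j(h,v)\le\frac{\log M}\tau+\frac{k\tau B^2}2=B\sqrt{2k\log M}.$$

If $M=1$ the final bound holds directly, because every score is then nonpositive.

Fix $\Psi\in\mathbf\Psi$. Consider the expert formed by its labels and a vector $v$ that satisfies (2) for the function $p$ in (5). Then $1/v_j\le1/\pi(\mathbf y_j,w_j)\le\gamma_{w_j}/v_j$. Use the upper bound when $\Psi(\mathbf x_j)=w_j$. Otherwise use the lower bound, noting that $|\widehat w_j-w_j|-c\le0$. It follows that, for every labeled list,

$$\sum_{j=1}^k\frac{|\widehat w_j-w_j|-cI\{\Psi(\mathbf x_j)\ne w_j\}}{\pi(\mathbf y_j,w_j)}\le B\sqrt{2k\log M}.\tag{10}$$

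To pass to the true error we use the forward and backward martingale argument of Aden-Ali et al. (2023). For an observation $O$, put

$$\xi(g,O)=\frac\delta{\pi(\mathbf Y,W)}\big(|g(\mathbf X)-W|-cI\{\Psi(\mathbf X)\ne W\}\big).$$

This quantity lies in $[-B,B]$, is affine in $g$, and has mean $L(g)-cL(\Psi)$.

Let $g_{t}^{(i)}$ be constructed like $g_{t-1}$, but from $O_1,\dots,O_t$ with $O_i$ removed. If $\delta_i=1$, then $g_t^{(i)}(\mathbf X_i)$ is the prediction for case $i$, averaged over all orderings of the complete cases among $O_1,\dots,O_t$. Averaging (10) over these orderings gives

$$\frac1t\sum_{i=1}^t\xi(g_t^{(i)},O_i)\le B\sqrt{2\log M/t}.\tag{11}$$

Let $\xi_t=\xi(g_{t-1},O_t)$. Let $\mathcal G_t$ be generated by the unordered collection $O_1,\dots,O_t$ and by $O_{t+1},\dots,O_n$. These $\sigma$-fields decrease in $t$, and $\xi_t$ is $\mathcal G_{t-1}$-measurable. By exchangeability, $E(\xi_t\mid\mathcal G_t)$ is the left side of (11). Now write

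$$n\big(L(\widehat g_n)-cL(\Psi)\big)=\sum_{t=1}^n\big[L(g_{t-1})-cL(\Psi)-\xi_t\big]+\sum_{t=1}^n\big[\xi_t-E(\xi_t\mid\mathcal G_t)\big]+\sum_{t=1}^nE(\xi_t\mid\mathcal G_t).$$

The terms of the first sum are martingale differences in increasing order of $t$, and those of the second in decreasing order. Each term lies, conditionally, in an interval of length $2B$. The third sum is at most $2B\sqrt{2n\log M}$. By the Azuma-Hoeffding inequality, for $u>0$,

$$P\Big\{L(\widehat g_n)-cL(\Psi)>2B\sqrt{2\log M/n}+2u\Big\}\le2e^{-nu^2/(2B^2)}.$$

If $\epsilon=2B\sqrt{2\log M/n}+2u$, then $\epsilon^2\le16B^2\log M/n+8u^2$, and the right side is at most $2Me^{-n\epsilon^2/(16B^2)}$. For $\epsilon\le2B\sqrt{2\log M/n}$ this last expression exceeds one. Letting $L(\Psi)$ decrease to $L^*$ completes the proof. □

### Proof of Theorem 4

Independent rounding works when there are no large atoms; see Blanc (2026). At an atom of $\mathbf Y$, the MAR assumption lets us estimate the error instead. We combine the two by using lexicographic cells, one random number per cell, and confidence intervals at the atoms. A device of this kind is used for multicalibration by Noarov and Roth (2026).

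Order $\mathbb R^d$ lexicographically. Consider the events

$$F=\{\mathbf Y\in J,\ g(\mathbf X)\in J',\ W\in K,\ \delta\in K'\},$$

where $J,J'$ are intervals and $K,K'\subset\{0,1\}$. Their shatter coefficient $S$ on $2n$ points is at most $16(2n+1)^4$. Let $P_n$ be the empirical distribution of the full data. The relative VC inequalities (Boucheron et al. (2005), Theorem 5.1) state that each of

$$\sup_F\frac{P(F)-P_n(F)}{\sqrt{P(F)}}\qquad\text{and}\qquad\sup_F\frac{P_n(F)-P(F)}{\sqrt{P_n(F)}}$$

exceeds $\sqrt\beta$ with probability at most $4Se^{-n\beta/4}$. Take $\beta=4n^{-1}\log(256(2n+1)^4/\alpha)$. With probability at least $1-\alpha/2$, every such $F$ satisfies $|\sqrt{P(F)}-\sqrt{P_n(F)}|\le\sqrt\beta$, and hence

$$|P(F)-P_n(F)|\le2\sqrt{\beta P_n(F)}+\beta.\tag{12}$$

Fix a sample for which this holds.

Partition $\mathbb R^d$ into cells $C_j$: the distinct points $\mathbf Y_i$, and the open intervals that remain. Let $m_j$ and $\widehat m_j$ be their true and empirical probabilities, and put $r_j=2\sqrt{\beta\widehat m_j}+\beta$. For $0\le u\le1$ let $\psi_u=I\{g>u\}$ and

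$$R_j(u)=P\{\mathbf Y\in C_j,\ \psi_u(\mathbf X)\ne W\}.$$

Then $\sum_j\int_0^1R_j(u)\,du=L(g)$. We construct estimates satisfying

$$\sup_u|\widehat R_j(u)-R_j(u)|\le t_j:=6r_j/\pi_{\min}.\tag{13}$$

For an open interval take $\widehat R_j=0$. This satisfies (13), since $m_j\le\beta$ by (12).

For a cell $\{\mathbf y\}$ and a label $w$, let $e_1\ge e_2\ge e_3$ be the probabilities of

$$F_1=\{\mathbf Y=\mathbf y,W=w\},\qquad F_2=F_1\cap\{\delta=1\},\qquad F_3=F_2\cap\{\psi_u(\mathbf X)\ne w\}.$$

Their empirical versions $\widehat e_1,\widehat e_2,\widehat e_3$ are observable, and each is accurate to within $r_j$. By (5), $e_2\ge\pi_{\min}e_1$, and the contribution of $w$ to $R_j(u)$ is $e_1\theta$, where $\theta=e_3/e_2$ and $0/0=0$. With $\widehat\theta=\widehat e_3/\widehat e_2$ we have

$$e_2|\widehat\theta-\theta|=|(e_2-\widehat e_2)\widehat\theta+\widehat e_3-e_3|\le2r_j.$$

Thus $|\widehat e_1\widehat\theta-e_1\theta|\le r_j+2r_j/\pi_{\min}$. Summing $\widehat e_1\widehat\theta$ over the two labels gives an estimate that satisfies (13).

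Draw independent uniform variables $U_j$. Put $u_j=U_j$ if $\widehat R_j(U_j)\le\min_u\widehat R_j(u)+2t_j$, and otherwise let $u_j$ minimize $\widehat R_j$. Define $\widehat\Psi_n=\psi_{u_j}$ on $\{\mathbf y\in C_j\}$.

In the first case, (13) gives $R_j(u_j)\le\inf R_j+4t_j$. In the second, it gives both $R_j(u_j)\le\inf R_j+2t_j$ and $R_j(u_j)\le R_j(U_j)$. Therefore

$$L(\widehat\Psi_n)\le\sum_j\min\{R_j(U_j),\ \inf R_j+4t_j\}.$$

Given the sample, the summands are independent and their total has mean at most $L(g)$. The $j$th summand lies in an interval of length

$$\min(m_j,4t_j)\le\frac{24}{\pi_{\min}}\Big(2\sqrt{\beta\widehat m_j}+\min(m_j,\beta)\Big)\le\frac{24\sqrt\beta}{\pi_{\min}}\Big(2\sqrt{\widehat m_j}+\sqrt{m_j}\Big).$$

The squares of these lengths sum to at most $72^2\beta/\pi_{\min}^2$. By Hoeffding's inequality, with conditional probability at least $1-\alpha/2$,

$$L(\widehat\Psi_n)\le L(g)+\frac{72}{\pi_{\min}}\sqrt{\beta\log(2/\alpha)/2}.$$

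This has the stated form. □

### Proof of Theorem 5

(i) Take $\gamma=\Gamma$, so that $\gamma_w=b/(\rho_wa)$. Put $\kappa_w=\kappa/\sqrt{\gamma_w}$, where $\kappa$ is chosen to make $\sum_w\kappa_w(1+\gamma_w)=1$. Consider the following two designs.

| Atom | Under $Q_0$ | Under $Q_1$ |
|---|---|---|
| $(\mathbf z_*,0)$ | low, mass $\kappa_0\gamma_0$ | high, mass $\kappa_0$ |
| $(\mathbf z_0,0)$ | high, mass $\kappa_0$ | low, mass $\kappa_0\gamma_0$ |
| $(\mathbf z_*,1)$ | high, mass $\kappa_1$ | low, mass $\kappa_1\gamma_1$ |
| $(\mathbf z_1,1)$ | low, mass $\kappa_1\gamma_1$ | high, mass $\kappa_1$ |

Under both designs the label $w$ has probability $\kappa_w(1+\gamma_w)$, and each atom with that label occurs with $\delta=1$ with probability $\kappa_wb$. The designs are therefore equivalent.

Write $L_\sigma$ for the error under $\nu_N\times Q_\sigma$. By C2, $L_\sigma(\Psi_\sigma)=\kappa_{1-\sigma}$. Let $g'$ be the output of the rule on the ideal sample, and put $\bar g=\int g'(\mathbf y,\mathbf z_*)\,d\nu_N(\mathbf y)$. Since $\kappa_0\gamma_0=\kappa_1G$ and $\kappa_1\gamma_1=\kappa_0G$, the errors made at $\mathbf z_*$ alone give

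$$L_0(g')\ge\kappa_1\big(G\bar g+1-\bar g\big),\qquad L_1(g')\ge\kappa_0\big(G(1-\bar g)+\bar g\big).\tag{14}$$

The distribution of $\bar g$ is the same under both designs, and one of the events $\{\bar g\ge1/2\}$ and $\{\bar g\le1/2\}$ has probability at least $1/2$. Hence, for some $\sigma$, with probability at least $1/2$,

$$L_\sigma(g')-cL_\sigma(\Psi_\sigma)\ge2\epsilon,\qquad\text{where }\ 2\epsilon=(c(\Gamma)-c)\min(\kappa_0,\kappa_1).$$

Apply Lemma 2(b) to the losses of $g'$ and $\Psi_\sigma$, and then use Markov's inequality and Lemma 2(a). Under $P_T$ we obtain $L(\widetilde g_n)-cL(\Psi_\sigma)>\epsilon$ with probability at least $1/2-o(1)$ as $N\to\infty$, where the probability includes the randomness of $T$. Since $L^*\le L(\Psi_\sigma)$, and the supremum over $\mathcal M$ is at least the average over $T$, (7) follows.

(ii) Let $w$ be a label with the smaller $\rho_w$. Put $H=\Gamma/\rho_w$ and $\kappa=1/(2H+1)$, and let $\mathbf e\in\mathbb R^{d'}$ be a unit vector. For $s=\pm1$, let $Q_s$ have three atoms:

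- $(s\mathbf e,w)$, low, with mass $\kappa H$;
- $(-s\mathbf e,w)$, high, with mass $\kappa$;
- $(\mathbf 0,1-w)$, high, with mass $\kappa H$.

The two designs are equivalent. Under $Q_s$, a threshold between $\mathbf 0$ and $s\mathbf e$ has error $\kappa$.

A linear classifier $\Psi$ is monotone along $\mathbf e$, in a direction that does not depend on $\mathbf y$. So it has a sign $s$ such that, for every $\mathbf y$, $\Psi(\mathbf y,\mathbf 0)=1-w$ implies $\Psi(\mathbf y,s\mathbf e)=1-w$. Its error under $\nu_N\times Q_s$ is then at least $\kappa H$. For the output of the rule on the ideal sample, one of the two signs has probability at least $1/2$. Conclude as in (i), with $2\epsilon=(H-c)\kappa$. □

**Remark 3.** *Theorem 4 fails without MAR. Take $\mathcal P=\{1\}$ and $\rho_0\rho_1<1$, and regard the designs in (i), with a constant $\mathbf Y$, as the true distributions. The proof of Theorem 3 uses only the bounds in (5), so it still gives the factor $(1+G)/2$ for a randomized classifier. An ordinary classifier has $\bar g\in\{0,1\}$, and (14) then forces the factor $G$.*

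### Proof of Theorem 6

(i) Theorem 5(i) gives the lower bound. For $\gamma>\Gamma$, Sauer's lemma and (3) give $\log M=O(\log^2n)$. Apply Theorem 3 to one half of the data. Conditionally on that half, apply Theorem 4 with $\alpha=n^{-2}$ to the other half. Uniformly over $\mathcal M$, the resulting ordinary classifier has error at most

$$c(\gamma)L^*+O(\log n/\sqrt n)$$

with probability $1-O(n^{-2})$. So $c(\gamma)$ is attainable for every $\gamma>\Gamma$.

(ii) The upper bound follows from Theorem 3 and (3) on letting $\gamma\downarrow\Gamma$, together with the rule $g\equiv1/2$.

For the lower bound, take $0<\ell'<\min\{\ell,1/(1+\Gamma)\}$. For $s=\pm1$, let $\Psi^s=I\{s\mathbf e^T\mathbf z>-1/2\}$ and define $Q_s$ as follows. Of the four atoms $(\pm\mathbf e,w)$, the two that $\Psi^s$ classifies correctly are low, with mass $\Gamma\ell'/2$ each. The other two are high, with mass $\ell'/2$ each. The remaining mass forms a high atom at $(\mathbf 0,1)$.

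These designs are equivalent, and $\Psi^s$ has error $\ell'$ under $Q_s$. Averaged over $s$, each of the four atoms has mass $(1+\Gamma)\ell'/4$. Every classifier therefore has average error at least $(1+\Gamma)\ell'/2$. So, for one of the two signs, the output of the rule on the ideal sample has at least this expected error.

By Lemma 2, the expected error under $P_T$ is at least $(1+\Gamma)\ell'/2-o(1)$ as $N\to\infty$, and $P_T$ satisfies $L^*\le\ell$ with probability tending to one. Let $N\to\infty$, and then let $\ell'$ increase to its upper limit. □
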